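# Four-additive convex Choquet integrals with no compact LP formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesca, Minoux and Perny showed that the Choquet integral of every submodular set function of degree at most three has a linear programming formulation of polynomial size. We prove that degree three is the exact limit. For infinitely many $n$, we construct an explicit 4-additive submodular capacity on $n$ criteria whose Choquet integral requires $2^{n^{\delta_0}}$ inequalities in every LP formulation, where $\delta_0>0$ is a small absolute constant. The formulation may depend on the capacity in any way, and it may make a sufficiently small constant additive error on the unit cube. It follows that the core of a 4-additive supermodular game need not have a polynomial-size extended formulation, which answers a question of Grabisch and Tiwary in the negative.

*Keywords:* Choquet integral, submodular capacity, linear programming, extension complexity, $k$-additivity

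## 1. Introduction

This paper determines the largest degree for which all convex Choquet integrals admit *compact* linear programming (LP) formulations, that is, formulations of polynomial size. Lesca, Minoux and Perny [9] gave such formulations for quadratic submodular functions (CF1) and for cubic ones (CF2). In higher degree, their formulation (CF3) covers a subclass $\mathcal C_K$. One may ask whether a better construction would cover every submodular function of degree four.

Two obstacles in degree four are well known. Recognizing submodularity becomes co-NP-complete [5], and some submodular functions cannot be expressed by graph cuts, even with auxiliary variables [16]. Neither fact bounds the size of a linear program written for one given function.

Lower bounds on size are known for matroid rank functions, by counting [14] and recently for an explicit family [13]. These results put no bound on the degree. Counting is of little use in degree four, where a function has only $O(n^4)$ coefficients. The closest work is that of Grabisch and Tiwary [6], who prove exponential lower bounds for *cones* of games of bounded degree. They point out that individual games are not covered, and ask whether the cores of $k$-additive $l$-monotone games always have polynomial-size extended formulations when $k\ge4$ and $2\le l\le k-2$.

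Our main result (Theorem 1) is an explicit infinite family of 4-additive submodular capacities for which every LP formulation, exact or with a sufficiently small constant error, has $2^{n^{\Omega(1)}}$ inequalities. Thus (CF2) cannot be extended by even one degree, and the question of [6] has a negative answer already in its smallest case, $k=4$ and $l=2$.

Section 2 gives the definitions and states the theorem. Section 3 builds a linear functional that is almost nonnegative on the slack matrix of any small formulation. Section 4 constructs the capacity and proves that it is submodular. Section 5 shows that the functional is negative on its slack matrix.

## 2. Definitions and basic properties

Let $E$ be a set of $n$ criteria. We identify its subsets with vectors $z\in\{0,1\}^E$. A set function has a unique expression $f(z)=\sum_T\mu_T\prod_{i\in T}z_i$, whose coefficients are its *Möbius masses*. It is *$k$-additive* if this polynomial has degree at most $k$.

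We write $\Delta_if$ for the change in $f$ when $z_i$ goes from 0 to 1, and $\Delta_{ij}=\Delta_i\Delta_j$. The function $f$ is supermodular, and $-f$ submodular, if $\Delta_{ij}f(z)\ge0$ whenever $i\ne j$ and $z_i=z_j=0$. A *capacity* is a monotone set function $v$ with $v(\emptyset)=0$ and $v(E)=1$. Its Choquet integral is
$$C_v(x)=\int_0^1v(\{i:x_i\ge t\})\,dt,\qquad x\in[0,1]^E.$$

**Definition 1.** An *LP formulation* of $C_v$ with *size* $N$ and *error* $\varepsilon$ consists of an affine function $\varphi$ and a polyhedron $\mathcal P$, given by $N$ inequalities and any number of equations, such that for every $x\in[0,1]^E$ the minimum
$$g(x)=\min\{\varphi(x,y):(x,y)\in\mathcal P\}$$
exists and satisfies $|g(x)-C_v(x)|\le\varepsilon$.

To minimize over a solution set $X$, one appends the constraint $x\in X$. Formulations (CF1)–(CF3) are of this kind, with error zero.

**Theorem 1.** *There are constants $\delta_0,\varepsilon_0>0$ such that, for infinitely many $n$, some 4-additive submodular capacity $v$ on $n$ criteria has the following properties. Its Möbius masses are rational and computable in time polynomial in $n$, and every LP formulation of $C_v$ with error $\varepsilon_0$ has size at least $2^{n^{\delta_0}}$.*

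For a set function $f$, a set $A$ and a total order $\prec$ on $E$, define the *slack*
$$\mathrm{sl}_f(A,\prec)=f(\emptyset)+\sum_{i\in A}\big[f(\{j:j\preceq i\})-f(\{j:j\prec i\})\big]-f(A).$$
It is linear in $f$ and vanishes when $f$ is affine. For the monomial indexed by a nonempty set $T$, it equals
$$\mathbf 1[\max\nolimits_\prec T\in A]-\mathbf 1[T\subseteq A].\tag{1}$$

**Property 2.1** (Edmonds [3], Lovász [10]). *Let $v$ be a submodular capacity with base polyhedron $B(v)=\{y:y(A)\le v(A)\ \forall A,\ y(E)=1\}$. Then $C_v(x)=\max_{y\in B(v)}y^Tx$. For every order $\prec$, the greedy vector $y^\prec_i=v(\{j:j\preceq i\})-v(\{j:j\prec i\})$ belongs to $B(v)$.*

The next property is the factorization argument of Yannakakis [15].

**Property 2.2.** *Let $v$ be a submodular capacity. If $C_v$ has a formulation of size $N$ and error $\varepsilon$, then $\mathrm{sl}_{-v}(A,\prec)+2\varepsilon$ is a sum of $N+2n+2$ products $a(A)b(\prec)$ of nonnegative functions.*

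**Proof.** Add the inequalities $0\le x\le1$ to $\mathcal P$. On the resulting polyhedron, $\varphi+\varepsilon-(y^\prec)^Tx$ is nonnegative. By Farkas' lemma it is a nonnegative combination of the constant 1 and the slacks of the $N+2n$ inequalities. Evaluate this identity at an optimal point above $x=\mathbf 1_A$, and add the nonnegative term $v(A)+\varepsilon-g(\mathbf 1_A)$. □

We also need a family of graphs.

**Property 2.3** (Lubotzky, Phillips and Sarnak [11]). *Let $D-1$ be a prime congruent to 1 modulo 4. For infinitely many primes $\ell$ there is an explicit connected bipartite $D$-regular Cayley graph of $PGL_2(\mathbb F_\ell)$, of girth $\Omega_D(\log\ell)$, whose eigenvalues other than $\pm D$ have modulus at most $2\sqrt{D-1}$.*

A subgroup of order three acts freely on this graph and preserves its two sides. Let $G$ be the quotient. It is $D$-regular and bipartite, with sides $O$ and $U$ of equal size $m$ and vertex set $V=O\cup U$. A cycle of $G$ traversed three times lifts to a closed nonbacktracking walk, so $G$ has girth $\Omega_D(\log m)$. We always assume that $m$ is large.

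A *labeling* is a map from the edges of $G$ to $\mathbb F_3$. For $s:V\to\mathbb F_3$, put $\partial s(ou)=s(u)-s(o)$, where $o\in O$ and $u\in U$. For a labeling $y$, put
$$\|y\|=\min_s\Pr_e[y(e)\ne\partial s(e)].$$
This quantity satisfies the triangle inequality, and $\|-y\|=\|y\|$.

Identify the vertices of the Cayley graph with $V\times\mathbb F_3$. Its edges then join $(o,\kappa)$ to $(u,\kappa+\sigma(ou))$ for a labeling $\sigma$, which is fixed from now on. Let $\zeta=e^{2\pi i/3}$ and $\lambda=2/\sqrt D$. The biadjacency matrix of the Cayley graph splits into three matrices, with entries $\zeta^{c\sigma(ou)}$ on the edges of $G$, for $c=0,1,-1$. Apart from the simple singular value $D$ for $c=0$, all their singular values are at most $\lambda D$. This has two consequences.

**(G1)** If $U'\subseteq U$ and $|U'|\ge\eta m$, then at most $\lambda^2m/\eta$ vertices of $O$ have no neighbor in $U'$.

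**(G2)** For every labeling $w$, every $c=\pm1$ and every $F:U\to\mathbb C$ with $|F|\le1$,
$$\mathbb E_o\big|\mathbb E_{u\sim o}\,\zeta^{cw(ou)}F(u)\big|\le\lambda+2\|w-\sigma\|.$$

For (G1), apply the matrix with $c=0$ to $\mathbf 1_{U'}-|U'|/m$. For (G2), replace $w$ by a nearest labeling $\sigma+\partial s$, absorb the phases given by $s$, and use the Cauchy–Schwarz inequality.

## 3. A separating functional built from local distributions

**Definition 2.** Let $\Gamma$ and $I$ be finite sets. A *$K$-local distribution* on $\Gamma^I$ is a family of probability distributions on $\Gamma^J$, for $J\subseteq I$ and $|J|\le K$, that is consistent under taking marginals.

These are the solutions of Sherali–Adams relaxations. The idea of turning them into lower bounds for arbitrary linear programs is due to Chan, Lee, Raghavendra and Steurer [1], and was strengthened in [8]. Those arguments plant a small instance in a much larger set of variables. We need a version in which two strings are related at almost every coordinate. As in [7,13], we use a small amount of noise. Those two papers start from a sum-of-squares pseudodensity or from bounded independence, whereas we assume only local consistency.

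Throughout this section, $\Gamma$ is the group of permutations of $[k]=\{1,\dots,k\}$. It acts on $\mathbb R^k$ by $(\gamma x)_{\gamma(j)}=x_j$.

### 3.1. An inequality for bilinear forms

**Proposition 1.** *For every $k$, $p\in(1,2)$ and $\kappa>0$, there is $\delta>0$ with the following property. Let $\Lambda_\gamma$, $\gamma\in\Gamma$, be bounded bilinear forms on the $L^p$ spaces of two probability spaces, and let $\Lambda=\sum_\gamma\Lambda_\gamma$. Suppose that $\Lambda(1,1)=1$ and that, for all $\phi,\chi\ge0$,*
$$\Lambda(\phi,\chi)\le\|\phi\|_p\|\chi\|_p,\qquad \Lambda_\gamma(\phi,\chi)\le n_\gamma\|\phi\|_p\|\chi\|_p,$$
*where $n_\gamma\ge0$ and $\sum_\gamma n_\gamma\le1+\delta$. Then all square-integrable $\mathbb R^k$-valued functions $\alpha,\beta$ satisfy*
$$\Theta(\alpha,\beta):=\sum_\gamma\sum_{j=1}^k\Lambda_\gamma\big((\gamma\alpha)_j,\beta_j\big)\le(1+\kappa)\|\alpha\|_2\|\beta\|_2.$$

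**Proof.** We take $\delta\le1$, prove three estimates, and combine them.

*Bounded functions.* Let $|\phi|,|\chi|\le H$. Apply the hypothesis to $(H+\phi,H+\chi)$ and to $(H-\phi,H-\chi)$, use $\|\cdot\|_p\le\|\cdot\|_2$, and average. This gives
$$\Lambda_\gamma(\phi,\chi)\le\tfrac12n_\gamma\big(\|\phi\|_2^2+\|\chi\|_2^2\big)+H^2\big(n_\gamma-\Lambda_\gamma(1,1)\big).$$
Hence, if $|\alpha|,|\beta|\le H$,
$$\Theta(\alpha,\beta)\le\tfrac12(1+\delta)\big(\|\alpha\|_2^2+\|\beta\|_2^2\big)+kH^2\delta.\tag{2}$$
The same computation for $\Lambda$ has no error term. By homogeneity and density, $|\Lambda(\phi,\chi)|\le\|\phi\|_2\|\chi\|_2$ for all $\phi,\chi\in L^2$.

*Crude bounds.* For bounded $\phi$, differentiating $\Lambda(1+t\phi,1)\le\|1+t\phi\|_p$ at $t=0$ gives $\Lambda(\phi,1)=\mathbb E\phi$. This extends to all $\phi\in L^p$. So for $\phi\ge0$ and $0\le\chi\le1$,
$$\Lambda(\phi,\chi)=\mathbb E\phi-\Lambda(\phi,1-\chi)\ge-\|\phi\|_p,$$
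and symmetrically. On nonnegative functions, $\Lambda_\gamma(\phi,\chi)$ lies between $\Lambda(\phi,\chi)-2\|\phi\|_p\|\chi\|_p$ and $2\|\phi\|_p\|\chi\|_p$. Splitting functions into positive and negative parts gives, with $C=C(k)$,
$$|\Theta(\alpha,\beta)|\le C\min\big\{\|\alpha\|_2\|\beta\|_2,\ \|\alpha\|_p\|\beta\|_\infty,\ \|\alpha\|_\infty\|\beta\|_p\big\}.\tag{3}$$

*Functions of small $L^p$ norm.* Let $\mathcal N$ be a finite $\theta$-net of the unit sphere of $\mathbb R^k$. Round the directions of $\alpha$ and $\beta$ to $\mathcal N$, keeping their moduli. By (3), this changes $\Theta$ by at most $2C\theta\|\alpha\|_2\|\beta\|_2$. After rounding, $\alpha=\sum_{e\in\mathcal N}\phi_ee$ and $\beta=\sum_{e\in\mathcal N}\chi_ee$, where each family of coefficients is nonnegative and has disjoint supports. Therefore
$$\Theta(\alpha,\beta)+\Lambda(|\alpha|,|\beta|)=\sum_{\gamma,e,e'}\big(1+\langle\gamma e,e'\rangle\big)\Lambda_\gamma(\phi_e,\chi_{e'})\le4|\mathcal N|^2\|\alpha\|_p\|\beta\|_p.$$
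For arbitrary $\alpha,\beta$ we deduce
$$\Theta(\alpha,\beta)\le(1+2C\theta)\|\alpha\|_2\|\beta\|_2+4|\mathcal N|^2\|\alpha\|_p\|\beta\|_p.\tag{4}$$

*Combination.* Assume $\|\alpha\|_2=\|\beta\|_2=1$. Let $M=\lceil2/\theta^2\rceil$, and fix $1=H_0<\dots<H_M$ with $H_{j+1}^{1-2/p}\le\theta/(H_j|\mathcal N|)$. For some $j$, the parts of $\alpha$ and $\beta$ with modulus in $(H_j,H_{j+1}]$ both have $L^2$ norm at most $\theta$. Discarding them changes $\Theta$ by at most $2C\theta$.

The parts with modulus above $H_{j+1}$ have $L^p$ norm at most $H_{j+1}^{1-2/p}$. Apply (2) to the two lower parts, (4) to the two upper parts, and (3) to the two mixed terms. We obtain
$$\Theta(\alpha,\beta)\le1+6C\theta+4\theta^2+(1+kH_M^2)\delta.$$
It remains to choose $\theta$, and then $\delta$, small enough. □

### 3.2. Splitting a signed measure

Fix $\rho\in(0,1)$. Let $p=1+\sqrt\rho$ and $p'=p/(p-1)>2$. Give $(\mathbb R^k)^I$ the standard Gaussian measure, and let
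$$T_\rho b(x)=\mathbb E\,b\big(\rho x+\sqrt{1-\rho^2}\,X'\big),$$
where $X'$ is standard Gaussian. This operator multiplies Hermite polynomials of degree $d$ by $\rho^d$.

**Property 3.1** (Nelson [12]). *For $1<p\le q<\infty$, the operator $T_t$ is a contraction from $L^p$ to $L^q$ whenever $t^2\le(p-1)/(q-1)$.*

For $\pi\in\Gamma^I$, put $U_\pi b(x)=b(\pi x)$. For a signed measure $\omega$ on $\Gamma^I$, put $U_\omega=\sum_\pi\omega(\pi)U_\pi$ and
$$B_\omega(a,b)=\langle a,U_\omega T_\rho b\rangle=\big\langle T_{\rho^{1/4}}a,\ U_\omega T_{\sqrt\rho}\,T_{\rho^{1/4}}b\big\rangle.\tag{5}$$
By Property 3.1, $T_{\rho^{1/4}}$ is a contraction from $L^p$ to $L^2$. Define
$$\mathrm{neg}(\omega)=\sup\{-B_\omega(a,b):a,b\ge0,\ \|a\|_p,\|b\|_p\le1\}.$$
Let $\omega_{i,\gamma}$ be the restriction of $\omega$ to $\{\pi:\pi_i=\gamma\}$.

**Proposition 2.** *There is $\delta=\delta(k,\rho)>0$ such that, if $\omega$ has nonnegative total mass and $\mathrm{neg}(\omega)>0$, then some $i\in I$ satisfies*
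$$\sum_\gamma\mathrm{neg}(\omega_{i,\gamma})>(1+\delta)\,\mathrm{neg}(\omega).$$

**Proof.** Choose $\kappa>0$ with $(1+\kappa)\sqrt\rho<1$, and take $\delta$ from Proposition 1. Suppose that no such $i$ exists.

The unit ball of $L^p$ is weakly compact, and $T_{\sqrt\rho}$ is compact on $L^2$. By (5), the supremum is therefore attained at some $a,b$ of norm one. Put $F=-U_\omega T_\rho b/\mathrm{neg}(\omega)$. The equality case of Hölder's inequality gives $a=F_+^{p'-1}$.

By Property 3.1, $T_{\sqrt\rho}b\in L^{p'}$. A second application of $T_{\sqrt\rho}$ shows that $F$ is smooth, with $F$ and $\nabla F$ in $L^{p'}$. Since $p'>2$, the function $a$ is continuously differentiable and $\nabla a\in L^p$. Put $\alpha=\nabla a/a$ on $\{a>0\}$. Then
$$\mathcal I_a:=\mathbb E\big[a^p|\alpha|^2\big]=(p'-1)^2\,\mathbb E\big[F_+^{p'-2}|\nabla F|^2\big]<\infty,$$
and
$$\mathbb E\langle\nabla a,\nabla F\rangle=(p-1)\,\mathcal I_a=\sqrt\rho\;\mathcal I_a.$$
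The same statements hold for $b$, with $\beta=\nabla b/b$ and $\mathcal I_b$.

Fix $i\in I$. On the probability spaces with densities $a^p$ and $b^p$, the forms
$$\Lambda_\gamma(\phi,\chi)=-B_{\omega_{i,\gamma}}(a\phi,b\chi)/\mathrm{neg}(\omega)$$
satisfy the hypotheses of Proposition 1, with $n_\gamma=\mathrm{neg}(\omega_{i,\gamma})/\mathrm{neg}(\omega)$. Let $\nabla_i,\alpha_i,\beta_i$ denote the components in the $i$th copy of $\mathbb R^k$. The chain rule gives $\nabla_iU_\pi T_\rho b=\rho\,\pi_i^{-1}U_\pi T_\rho\nabla_ib$. Hence
$$\mathbb E\langle\nabla_ia,\nabla_iF\rangle=\rho\,\Theta(\alpha_i,\beta_i)\le\rho(1+\kappa)\|\alpha_i\|_2\|\beta_i\|_2.$$
Summing over $i$ yields $\mathcal I_a\le(1+\kappa)\sqrt\rho\,\sqrt{\mathcal I_a\mathcal I_b}$. The same bound holds for $\mathcal I_b$, so both vanish.

Thus $a=b=1$, and $\mathrm{neg}(\omega)$ is minus the total mass of $\omega$. This is a contradiction. □

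### 3.3. The functional

**Proposition 3.** *For every $k$ and $\varepsilon>0$, there are $C,\delta_1>0$ such that every $K$-local distribution on $\Gamma^I$ yields a linear functional $\widetilde{\mathbb E}$ on functions of $(r,r')\in[k]^I\times[k]^I$ with the following properties.*

*(i) For each $J\subseteq I$ with $|J|\le K$, there is a random triple $(\pi,r,r')$ indexed by $J$ such that:*

- *$\pi$ has the given distribution;*
- *$\Pr[r'_i\ne\pi_i(r_i)]\le\varepsilon$ for each $i\in J$;*
- *$\widetilde{\mathbb E}F=\mathbb EF(r,r')$ whenever $F$ depends only on the entries in $J$.*

*(ii) $\widetilde{\mathbb E}[a(r)b(r')]\ge-C2^{-\delta_1K}$ for all functions $a,b$ with values in $[0,1]$.*

**Proof.** By consistency, the local expectations define a linear functional on the span of the functions of at most $K$ coordinates of $\pi$. Let $\omega$ be the element of this span that represents the functional, regarded as a signed measure.

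Let $X,X'$ be independent standard Gaussians, and put $Y=\rho\pi X+\sqrt{1-\rho^2}X'$. Let $r_i$ and $r_i'$ be the indices of the largest entries of $X_i$ and $Y_i$. Define
$$\widetilde{\mathbb E}F=\sum_\pi\omega(\pi)\,\mathbb EF(r,r').$$
Then (i) holds if $\rho=\rho(k,\varepsilon)$ is close enough to 1. For (ii), it suffices to bound $\mathrm{neg}(\omega)$.

An irreducible unitary representation $\varrho$ of $\Gamma^I$ is a tensor product over $I$. The operator $\sum_\pi\omega(\pi)\varrho(\pi)$ is an average of unitaries if at most $K$ factors are nontrivial. Otherwise it is zero, by orthogonality. It therefore has norm at most one in every unitary representation.

Let $\omega'$ be the restriction of $\omega$ to the set obtained by fixing $\pi$ on $J$, where $|J|\le d\le K$. Take the tensor product of $\pi\mapsto U_\pi^*$ with the regular representation of $\Gamma^J$. The resulting operator has $U_{\omega'}^*$ as a block, so $\|U_{\omega'}\|\le1$.

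Now decompose $L^2$ according to the Hermite degree in each copy of $\mathbb R^k$. On a component of total degree at most $K-d$, the operator $U_\pi$ depends on at most $K-d$ coordinates of $\pi$. There $U_{\omega'}$ is a nonnegative combination of isometries, with total weight $\omega'(\Gamma^I)\ge0$. On the other components, $T_{\sqrt\rho}$ has norm at most $\rho^{(K-d)/2}$. By (5),
$$\mathrm{neg}(\omega')\le\omega'(\Gamma^I)+\rho^{(K-d)/2}.$$

Starting from $\omega$, split every piece that has $\mathrm{neg}>0$ as in Proposition 2, and repeat for $d$ rounds. There are at most $(k!)^d$ final pieces, and their masses sum to one. Thus
$$(1+\delta)^d\,\mathrm{neg}(\omega)\le1+(k!)^d\rho^{(K-d)/2}.$$
The right side is at most 2 when $d$ is the integer part of a small enough constant multiple of $K$. This proves (ii). □

### 3.4. A local distribution on the graph

The following is the construction of Charikar, Makarychev and Makarychev [2], adapted to $\mathbb F_3$.

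**Proposition 4.** *For fixed $D$ and $\varepsilon>0$, there is $\delta_2>0$ such that, for large $m$, some $m^{\delta_2}$-local distribution of $h\in\mathbb F_3^V$ satisfies $\Pr[\partial h(e)\ne-\sigma(e)]\le\varepsilon$ for every edge $e$.*

**Proof.** Let $\ell$ be the largest integer below half the girth. Any two vertices are joined by at most one path of length at most $\ell$. For a path $P$, let $\sigma(P)$ be the sum of its labels, with a minus sign on edges traversed from $U$ to $O$.

Fix $\varrho\in(0,1)$. Define a Hermitian matrix by $\Sigma_{qq'}=\varrho^{|P|}\zeta^{\sigma(P)}$ if a path $P$ of length less than $\ell$ leads from $q$ to $q'$, and $\Sigma_{qq'}=0$ otherwise.

Let $J\subseteq V$ with $|J|\le K$. The union of these short paths between vertices of $J$ has at most $K^2\ell$ vertices. Retain each of its edges independently with probability $\varrho$. Except with probability at most $\beta=(K^2\ell)^2\varrho^\ell$, no path of length $\ell$ is retained, and the retained graph is a forest.

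In that event, form the $J\times J$ matrix with entry $\zeta^{\sigma(P)}$ for vertices joined by a retained path $P$, and zero for other pairs. Otherwise take the zero matrix. This random matrix is positive semidefinite, and its expectation is entrywise within $\beta$ of $\Sigma_J$. If $K=m^{\delta_2}$ with $\delta_2$ small, then $K\beta\le1-\varrho$. Hence $\Sigma_J+(1-\varrho)\mathrm{Id}$ is positive semidefinite.

The circular complex Gaussian vectors $(g_q)_{q\in J}$ with these covariances have consistent marginals. Set $h(q)=j$ when $\arg g_q\in[2\pi j/3,2\pi(j+1)/3)$. On each edge,
$$\mathbb E\big|g_u-\zeta^{-\sigma(ou)}g_o\big|^2=4(1-\varrho).$$
The failure probability therefore tends to zero as $\varrho\to1$. Choose $\varrho$ first, and then $\delta_2$. □

## 4. Construction of the capacity

We build a supermodular quartic $f$ from three main ingredients.

- A four-linear term $R$ will contribute about $-1$ to the slack in Section 5. Its mixed differences have both signs.
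- A term $\Psi$ offsets the negative mixed differences of $R$, provided certain *levels* $x_b$ are close to an admissible pattern of zeros and ones. It will contribute only $19/21$ to the slack.
- Penalty terms, which contribute nothing to the slack, handle all other points. Where the penalties are small, either the levels are close to such a pattern or the mixed differences of $R$ nearly cancel.

Fix $\eta=10^{-5}$, an integer $t$ with $6(25/27)^t\le\eta$, and an admissible $D$ with $\lambda\le\eta/10$. From now on, constants implied by $O(\cdot)$ depend only on these three numbers.

### 4.1. Sites, blocks and tests

A *site* $\alpha$ consists of a *type* $a\in\{1,2,3,4\}$, coefficients $g_1,\dots,g_t\in\mathbb F_3$, and a vertex $u_k\in U$ for each $k$ with $g_k\ne0$. For $s:V\to\mathbb F_3$, put $s(\alpha)=\sum_kg_ks(u_k)$. Types 1 and 2 are *low* and have sign $d_a=1$. Types 3 and 4 are *high* and have sign $d_a=-1$. Each site has three *blocks* $b=(\alpha,\iota)$, with $\iota\in\mathbb F_3$.

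A random *test* $S$ is drawn as follows. Choose independent uniform signs $c_1,\dots,c_4\in\{\pm1\}$. Then, independently in each round $k=1,\dots,t$, choose:

- a uniform vertex $o_k\in O$;
- four independent uniform neighbors $u_{1k},\dots,u_{4k}$ of $o_k$;
- a uniform solution $(g_{1k},\dots,g_{4k})\in\mathbb F_3^4$ of $\sum_ac_ag_{ak}=0$.

The test contains four sites $\alpha_1,\dots,\alpha_4$ and their twelve blocks. The site $\alpha_a$ has type $a$ and coefficients $g_{ak}$, and it records $u_{ak}$ only when $g_{ak}\ne0$. Any pair of these sites is independent of $(c_1,\dots,c_4)$, because any two coefficients of a round are uniform and independent given the signs.

For a labeling $w$, put
$$w_{S,a}=\sum_kg_{ak}\,w(o_ku_{ak}),\qquad w_S=\sum_ac_aw_{S,a}.$$
If $w=\partial s$ on the edges $o_ku_{ak}$, the terms $s(o_k)$ cancel, and
$$w_S=\sum_ac_as(\alpha_a).\tag{6}$$

A test is *degenerate* if some pair of types is not the support of $(g_{1k},\dots,g_{4k})$ in any round. This has probability at most $6(25/27)^t\le\eta$.

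### 4.2. The ground set

For $u\in U$, let $G_u$ be the ball of radius two around $u$. It is a tree. A *position* of a block is a pair $p=(u,\tau)$, where $\tau$ maps the vertices of $G_u$ to $\mathbb F_3$. Two positions of the same block *conflict* if their maps differ at a common vertex.

The ground set $E$ consists of *register bits* and *block elements*. A symbol of $\mathbb F_3$ is stored as the sum of two register bits, with canonical encodings $00$, $10$ and $11$. The register stores:

- a labeling $w$, for which we put $\xi=w-\sigma$;
- four labelings $y_b,y_b^0,y_b^1,y_b^2$ for each block $b$;
- one bit $\mathrm{flag}_p$ for each position of each block;
- seventeen *witnesses* $V\to\mathbb F_3$ for each test;
- the auxiliary bits described below.

Each test $S$ has two kinds of *rules*. First, for each position $p=(u,\tau)$ of each of its blocks $b$, a rule says that $\mathrm{flag}_p=1$ if and only if $\partial\tau=y_b$ on $G_u$. Second, consider the seventeen labelings
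$$y_b+y_b^0+y_b^1+y_b^2-\xi\qquad(b\in S),\tag{7}$$
$$\sum_\iota y_{(\alpha_a,\iota)}-d_a\xi\qquad(a=1,\dots,4),\tag{8}$$
$$\sum_ac_ad_a\sum_\iota\iota\,y_{(\alpha_a,\iota)}-w_S\,\xi.\tag{9}$$
For each of them and each edge, a rule says that the labeling agrees on that edge with $\partial$ of its witness.

A test has $O(m)$ rules, and each involves a string $z'$ of $O(1)$ bits. Give each rule a private auxiliary bit $z_\beta$ for every string $\beta$ that satisfies it, and consider
$$\Big(1-\sum_\beta z_\beta\Big)^2+\sum_\beta z_\beta\,\mathrm{dist}(z',\beta),$$
where dist is Hamming distance. This is a nonnegative quadratic. It is at least 1 if the rule fails, and it vanishes for exactly one choice of the auxiliary bits if the rule holds. Let $Q_S$ be $1/m$ times the sum of these quadratics over the rules of $S$.

An *element* $i$ of the block $b=(\alpha,\iota)$ consists of a position $p=(u,\tau)$, a map $\nu$ from the vertices of $G_u$ to $\mathbb F_3$, and a labeling $\theta$ of the edges incident with the vertices recorded in $\alpha$. It *prescribes* the following register values:
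$$\mathrm{flag}_p=1,\qquad w=\theta\ \text{ on the domain of }\theta,\qquad y_b^{\tau(o)}(ou')=\partial\nu(ou')\ \text{ for all edges }ou'\text{ of }G_u.$$
Let $\mathrm{bad}_i(z)$ be the number of register bits that differ from the canonical encoding of these values. It is an affine function of the register bits.

Two distinct elements of a block *conflict* if they have the same position, or if at some common vertex their maps $\tau$ agree and their maps $\nu$ differ. This is the usual conflict-graph encoding of local assignments [4].

There are $O(m^t)$ blocks and tests, and each block has $O(m)$ elements. Hence $m\le n=O(m^{t+1})$.

### 4.3. The set function

The *level* of a block is $x_b=\frac1m\sum_{i\in b}z_i-2$. For a test $S$, put
$$X_S=\sum_{b\in S}(x_b+2),\qquad \bar X_S=X_S(E)-X_S.$$

The first ingredient is
$$R_S=\mathrm{Re}\prod_{a=1}^4Z_{S,a},\qquad Z_{S,a}=\frac1m\sum_\iota\sum_{i\in(\alpha_a,\iota)}\zeta^{c_a(\iota-\theta(i)_{S,a})}z_i,$$
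where $\theta(i)$ is the labeling carried by $i$, and $\theta(i)_{S,a}$ is defined like $w_{S,a}$.

For types $a<a'$, let
$$\psi_{aa'}(x,x')=\begin{cases}\frac12(x-x')^2&\text{if }d_a=d_{a'},\\[2pt] \frac1{49}(1+6x-6x')^2&\text{otherwise.}\end{cases}$$
The integrals of these two functions over the unit square are $1/12$ and $1/7$. The second ingredient is
$$\Psi_S=\sum_{a<a'}\sum_{\iota,\iota'}\int_0^{x_{(\alpha_a,\iota)}}\!\!\int_0^{x_{(\alpha_{a'},\iota')}}\psi_{aa'}(x,x')\,dx'\,dx.$$

For a position $p$, let $n_p$ be the number of its elements with $z_i=1$, and put
$$\mathrm{hole}_p=\mathrm{flag}_p-n_p,\qquad \mathrm{viol}_p=\binom{n_p}2+n_p(1-\mathrm{flag}_p).$$
Then $-\mathrm{viol}_p\le\mathrm{hole}_p\le1$. Writing $\sim$ for conflict within the block $b$, define
$$P_b=\frac1m\Big(\sum_{\{i,i'\}:\,i\sim i'}z_iz_{i'}+\sum_{i\in b}z_i\,\mathrm{bad}_i\Big),$$
$$H_b=\frac1m\sum_{\{p,p'\}:\,p\sim p'}\mathrm{hole}_p\,\mathrm{hole}_{p'},\qquad W_b=\frac1m\sum_pn_p\sum_{p'\sim p}\mathrm{viol}_{p'}.$$
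The third ingredient is
$$\mathrm{Pen}_S=\bar X_S^{\,2}\sum_{b\in S}H_b+C_1\Big[(1+X_S)^2\Big(Q_S+\sum_{b\in S}P_b\Big)+X_S\sum_{b\in S}W_b\Big].$$
With integer constants $C_1,C_2$ chosen below, put
$$f_S=R_S+\Psi_S+\big(15\eta+\mathbf 1[S\text{ degenerate}]\big)X_S^2+C_2\,\mathrm{Pen}_S,\qquad f_0=\mathbb E_Sf_S.$$

Finally, call a pair of criteria *tied* if it contains a register bit or lies within one block. If $\mu^0_T$ are the Möbius masses of $f_0$, define
$$f=f_0+\sum_{\{i,j\}\text{ tied}}\Big(\sum_{T\ni i,j}|\mu^0_T|\Big)z_iz_j.\tag{10}$$

Every term has degree at most four. In each factor above, the moduli of the coefficients sum to $O(1)$. The masses $\mu_T$ of $f$ therefore satisfy
$$\sum_T|\mu_T|=O(1).\tag{11}$$
They are rational, and they can be computed in polynomial time by listing all tests.

### 4.4. Proof of supermodularity

Let $H_b^+$ be $1/m$ times the number of conflicting pairs of positions with $\mathrm{hole}_p=\mathrm{hole}_{p'}=1$. We measure the violations in a test by
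$$\Pi_S=Q_S+\sum_{b\in S}(P_b+H_b^+)\ge0.$$

**Proposition 5.** *Let $C_1$ be a large enough constant, and let $i,j$ belong to different blocks of $S$. Then, at every point with $z_i=z_j=0$,*
$$m^2\Delta_{ij}\mathrm{Pen}_S\ge\Pi_S+\mathrm{bad}_i+\mathrm{bad}_j.$$

**Proof.** Each of $Q_S,P_b,H_b,W_b$ depends on at most one of $z_i,z_j$. If $F$ does not depend on $z_j$, then
$$\Delta_{ij}(YF)=F\,\Delta_{ij}Y+\Delta_iF\cdot(\Delta_jY)\big|_{z_i=1},$$
and symmetrically. Apply this to each product in $\mathrm{Pen}_S$.

After multiplication by $m^2$, the first terms sum to $2\sum_bH_b+2C_1(Q_S+\sum_bP_b)$. We have
$$\mathrm{hole}_p\,\mathrm{hole}_{p'}\ge\mathbf 1[\mathrm{hole}_p=\mathrm{hole}_{p'}=1]-\mathrm{viol}_p-\mathrm{viol}_{p'}.$$
Each position conflicts with $O(1)$ others, and $\sum_p\mathrm{viol}_p\le mP_b$. Thus $H_b\ge H_b^+-O(P_b)$, and the first terms give at least $\Pi_S$.

For the second terms, let $i$ have position $p$ in block $b$. Then $\Delta_iP_b\ge\mathrm{bad}_i/m$, which contributes at least $\mathrm{bad}_i$. Moreover,
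$$\Delta_iH_b=-\frac1m\sum_{p'\sim p}\mathrm{hole}_{p'}\le\frac1m\sum_{p'\sim p}\mathrm{viol}_{p'}\le\Delta_iW_b.$$
Since $-O(1/m)\le\Delta_j\bar X_S^{\,2}\le0$ and $\Delta_jX_S=1/m$, the contribution of $C_1X_SW_b$ covers that of $\bar X_S^{\,2}H_b$. The same argument applies to $j$. □

Let $\hat x_b$ be the point of $[0,1]$ nearest to $x_b$, and put
$$F_a=\sum_\iota\hat x_{(\alpha_a,\iota)}\,\zeta^{c_a\iota}.$$
This number depends only on $z$, $\alpha_a$ and $c_a$. We have $|F_a|\le1$, as one checks at the vertices of $[0,1]^3$.

**Proposition 6.** *There is a constant $\gamma\in(0,1)$ such that $\Pi_S\le\gamma$ implies the following.*

*(a) $\big|Z_{S,a}-\zeta^{-c_aw_{S,a}}F_a\big|\le\eta$ for each type $a$.*

*(b) If also $\|\xi\|\ge\eta$, then each level $x_b$, $b\in S$, is within $2\eta$ of some $\chi_b\in\{0,1\}$. Furthermore, there are $s_1,\dots,s_4\in\mathbb F_3$ with $\sum_ac_as_a=w_S$ such that $\chi_{(\alpha_a,\iota)}$ equals $\mathbf 1[\iota=s_a]$ for low types and $\mathbf 1[\iota\ne s_a]$ for high types.*

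**Proof.** Fix $b\in S$, and call an element *present* if $z_i=1$. Call a vertex $u\in U$ *clean* if both of the following hold:

- no position $(u,\tau)$ has a wrong flag or belongs to a pair counted in $H_b^+$;
- every present element at such a position has $\mathrm{bad}_i=0$ and conflicts with no present element.

All but $2\gamma m$ vertices are clean. As $G_u$ is a tree, a clean vertex has exactly three flagged positions, with maps $\tau$, $\tau+1$ and $\tau+2$. Its other positions are empty. Each flagged position holds at most one element, and at most one of the three is empty.

Let $U_0$ and $U_1$ be the sets of clean vertices holding two and three elements, respectively. Then $x_b=|U_1|/m+O(\gamma)$. Present elements at clean vertices have $\theta=w$, and $\sum_\iota\zeta^{c_a\iota}=0$. This proves (a) for small $\gamma$.

Suppose $|U_0|\ge\eta m$. The empty flagged positions at vertices of $U_0$ do not conflict, so their maps are restrictions of a single $\tau:V\to\mathbb F_3$. We have $\partial\tau=y_b$ on every edge whose end in $O$ has a neighbor in $U_0$. By (G1),
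$$\|y_b\|\le\lambda^2/\eta\le\eta/100.$$

Suppose $|U_1|\ge\eta m$. The present elements at clean vertices do not conflict. Hence a single map $\tilde\nu:V\times\mathbb F_3\to\mathbb F_3$ satisfies $\nu(q)=\tilde\nu(q,\tau(q))$ for all of them. For $u\in U_1$, adding the prescriptions of its three elements gives
$$y_b^0+y_b^1+y_b^2=\partial\Big(\sum_\kappa\tilde\nu(\cdot,\kappa)\Big)\quad\text{on }G_u.$$
Each of the labelings (7)–(9) has $\|\cdot\|\le\gamma$. By (G1) and (7),
$$\|y_b-\xi\|\le\eta/100+\gamma.$$

If $\|\xi\|\ge\eta$ and $\gamma$ is small, exactly one of these two cases occurs. Put $\chi_b=0$ in the first and $\chi_b=1$ in the second. Then $|x_b-\chi_b|\le2\eta$ and $\|y_b-\chi_b\xi\|\le\eta/50$.

Replace every $y_b$ by $\chi_b\xi$ in (8) and (9). Each result is a multiple of $\xi$ with $\|\cdot\|\le12\eta/50+\gamma<\eta$, so its coefficient is zero in $\mathbb F_3$. By (8), exactly one block of a low site and exactly two blocks of a high site have $\chi_b=1$. This defines $s_a$, and in both cases $s_a=d_a\sum_\iota\iota\chi_{(\alpha_a,\iota)}$. Now (9) gives $\sum_ac_as_a=w_S$. □

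Choose $C_2$ so that $C_2\gamma\ge2+\max|Z_{S,a}|^2$. The maximum, taken over all tests, types and points, is $O(1)$.

**Proposition 7.** *The function $f$ is supermodular.*

**Proof.** For tied pairs, $\Delta_{ij}f\ge0$ follows from (10). So let $i\in b$ and $j\in b'$, where $b\ne b'$, and fix $z$ with $z_i=z_j=0$. Only tests containing both blocks contribute to $\Delta_{ij}f$. We may assume that there are such tests, and we condition on this event.

If the two blocks belong to the same site, then $R_S$ and $\Psi_S$ contribute zero, and the other contributions are nonnegative.

Otherwise write $b=(\alpha_a,\iota)$ and $b'=(\alpha_{a'},\iota')$ with $a<a'$, and let $l,l'$ be the other two types. The quantity $m^2\Delta_{ij}\Psi_S$ is the mean of $\psi_{aa'}$ over a square of side $1/m$ with corner $(x_b,x_{b'})$, so it is nonnegative. Also $m^2\Delta_{ij}X_S^2=2$. It remains to estimate
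$$M_S=m^2\Delta_{ij}(R_S+C_2\mathrm{Pen}_S).$$

By Proposition 5 and the choice of $C_2$, we have $M_S\ge2$ if $\Pi_S>\gamma$ or $\mathrm{bad}_i+\mathrm{bad}_j>0$. We may thus assume $\mathrm{bad}_i=\mathrm{bad}_j=0$. Put
$$Y_S=\zeta^{c_a\iota+c_{a'}\iota'-w_S}F_lF_{l'}.$$
Then $|Y_S|\le1$, and Proposition 6(a) shows that every test satisfies
$$M_S\ge\mathrm{Re}\,Y_S-3\eta.\tag{12}$$

*Case 1: $\|\xi\|<\eta$.* For a degenerate test, the extra term $X_S^2$ makes the contribution nonnegative.

For the other tests, condition on all signs and coefficients, and choose a round $k$ with support $\{l,l'\}$. Condition also on the other rounds. The two given sites record no vertex in round $k$, so $(o_k,u_{lk},u_{l'k})$ keeps its original distribution. Up to a constant of modulus one, $Y_S$ has the form
$$\zeta^{cw(o_ku_{lk})}F(u_{lk})\cdot\zeta^{-cw(o_ku_{l'k})}F'(u_{l'k}),$$
with $c=\pm1$ and $|F|,|F'|\le1$. By (G2), its conditional mean has modulus at most $\lambda+2\eta\le3\eta$. The conditional mean of $M_S$ is therefore at least $-6\eta$, while $15\eta X_S^2$ contributes $30\eta$.

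*Case 2: $\|\xi\|\ge\eta$.* If all the tests have $\Pi_S>\gamma$, we are done. Otherwise Proposition 6(b) defines $\chi_b,\chi_{b'},s_a,s_{a'}$. These are determined by the levels at the two given sites, so they do not depend on the test.

When $\Pi_S\le\gamma$, we have $|F_l-d_l\zeta^{c_ls_l}|\le6\eta$, and likewise for $l'$. Since $d_1d_2d_3d_4=1$ and $c_1s_1+\dots+c_4s_4=w_S$, inequality (12) gives
$$M_S\ge d_ad_{a'}\,\mathrm{Re}\,\zeta^{c_a(\iota-s_a)+c_{a'}(\iota'-s_{a'})}-15\eta.$$
This also holds when $\Pi_S>\gamma$. The signs $c_a,c_{a'}$ are uniform and independent given the two sites. Hence $\mathbb EM_S\ge e_be_{b'}-15\eta$, where $e_b$ is given by the following table.

| | $\chi_b=1$ | $\chi_b=0$ |
|---|---|---|
| low type | $1$ | $-1/2$ |
| high type | $1/2$ | $-1$ |

On the relevant square, $x-x'$ is within $5\eta$ of $\chi_b-\chi_{b'}$, and $\psi_{aa'}$ is 2-Lipschitz in $x-x'$ in that range. So $\Psi_S$ contributes at least $\psi_{aa'}(\chi_b,\chi_{b'})-10\eta$. As $15\eta X_S^2$ contributes $30\eta$, it suffices to check that
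$$\psi_{aa'}(\chi_b,\chi_{b'})+e_be_{b'}\ge0.$$
The product $e_be_{b'}$ is negative only when $\chi_b\ne\chi_{b'}$. If $d_a=d_{a'}$, the sum is then $\frac12-\frac12$. If $a$ is low and $a'$ is high, it is $1-1$ at $(1,0)$ and $\frac{25}{49}-\frac14$ at $(0,1)$. □

We can now define the capacity. Put
$$\tilde v(A)=\sum_{i\in A}\Big(\frac1n+\sum_{T\ni i}|\mu_T|\Big)-f(A)+f(\emptyset),\qquad v=\tilde v/\tilde v(E).$$
Every increment of $\tilde v$ is at least $1/n$, and (11) gives $1\le\tilde v(E)=O(1)$. Thus $v$ is a 4-additive submodular capacity, and $\mathrm{sl}_f=\tilde v(E)\,\mathrm{sl}_{-v}$.

## 5. The lower bound

We now index sets by strings $r$ and orders by strings $r'$, and apply Proposition 3 to the resulting slack matrix.

### 5.1. Orders associated with strings

Consider strings over the alphabet $\mathbb F_3^{12}$, with one entry for each vertex $q\in V$ and one for each pair $(\alpha,q)$ of a site and a vertex. A function of such strings is *local* if it depends on $O(1)$ entries.

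A string $r$ is read as follows. The first symbol of the entry at $q$ is $s(q)$. The entry at $(\alpha,q)$ consists of three quadruples, numbered by $\mathbb F_3$. The block $b=(\alpha,\iota)$ uses quadruple number $\iota-s(\alpha)$, which we write as
$$\big(\tau_b(q),\ \nu_b(q,0),\ \nu_b(q,1),\ \nu_b(q,2)\big).$$
A quadruple, and the block that uses it, is *on* if its number is zero and the type is low, or if its number is nonzero and the type is high. Put $\chi_b=1$ if $b$ is on, and $\chi_b=0$ otherwise. Primes denote the data read in the same way from a second string $r'$.

Given $r'$, fill the register, using canonical encodings, with
$$w=\sigma+\partial s',\qquad y_b=\partial\tau_b',\qquad y_b^\kappa(ou)=\nu_b'\big(u,\kappa+y_b(ou)\big)-\nu_b'(o,\kappa).$$
Then $\xi=\partial s'$, and the labelings (7)–(9) have the witnesses
$$\tau_b'+\sum_\kappa\nu_b'(\cdot,\kappa)-s',\qquad \sum_\iota\tau'_{(\alpha_a,\iota)}-d_as',\qquad \sum_ac_ad_a\sum_\iota\iota\,\tau'_{(\alpha_a,\iota)}-w_Ss'.\tag{13}$$
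Store these witnesses, and set the flags and auxiliary bits so that every $Q_S$ vanishes.

For each block $b$, vertex $u\in U$ and $\kappa\in\mathbb F_3$, *select* the element at $u$ given by
$$\tau=\tau_b'+\kappa,\qquad \nu(q)=\nu_b'(q,\tau(q)),\qquad \theta=w.$$
Selected elements have $\mathrm{bad}_i=0$ and do not conflict. Let $L$ consist of the register bits equal to 1 and the selected elements with $\kappa\ne0$. Let $L_b$ consist of the $m$ selected elements of $b$ with $\kappa=0$.

The order $\prec_{r'}$ lists $L$ first, then the sets $L_b$ of types 4, 3, 2 and 1 in turn, and then the remaining criteria. Within these six classes it follows a fixed order of $E$ in which every block is an interval. The class of any given criterion is a local function of $r'$.

Define
$$A^*(r,r')=L\cup\bigcup_{b:\,\chi_b=1}L_b.$$
Here $L$ and $L_b$ are read from $r'$, while $\chi_b$ is read from $r$.

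**Proposition 8.** *We have $\mathrm{sl}_f(A^*,\prec_{r'})=\mathbb E_S\,\mathrm{sl}_{f_S}(A^*,\prec_{r'})$. For each test $S$, the slack $\mathrm{sl}_{f_S}(A^*,\prec_{r'})$ is a local function of $(r,r')$ and is at most*
$$\frac{19}{21}-\mathrm{Re}\,\zeta^{\sum_ac_as(\alpha_a)-w_S}+72\big(15\eta+\mathbf 1[S\text{ degenerate}]\big).$$

**Proof.** The set $A^*$ meets every tied pair in an initial segment of that pair. By (1), the terms added in (10) have zero slack.

The slack at $A^*$ depends only on the values of a function on the sets between $L$ and $L\cup\bigcup_bL_b$. On these sets, $Q_S=P_b=W_b=0$. Also $H_b=0$, because all positions with nonzero hole are restrictions of $\tau_b'$. So $\mathrm{Pen}_S$ has zero slack.

On the same sets, $x_b$ is the fraction of $L_b$ that is present, and
$$Z_{S,a}=\zeta^{-c_aw_{S,a}}\sum_\iota x_{(\alpha_a,\iota)}\zeta^{c_a\iota}.$$
This vanishes when the three levels of $\alpha_a$ are equal. Hence $R_S$ vanishes on the initial segments among these sets, and its slack is
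$$-R_S(A^*)=-\mathrm{Re}\,\zeta^{\sum_ac_as(\alpha_a)-w_S}.$$

Consider the term of $\Psi_S$ for blocks $b,b'$ of types $a<a'$. Since $L_{b'}$ precedes $L_b$, its slack is $\chi_b(1-\chi_{b'})$ times the integral of $\psi_{aa'}$ over the unit square. Each of the type pairs $(1,2)$ and $(3,4)$ has two pairs of blocks with $\chi_b=1$ and $\chi_{b'}=0$. Each of the other four type pairs has one. The slack of $\Psi_S$ is therefore
$$\frac4{12}+\frac47=\frac{19}{21}.$$

Finally, the slack of $X_S^2$ is twice the number of pairs of blocks of $S$ in which the later block is on and the earlier one is not. This number is local and at most 36. □

### 5.2. Sets that depend on one string only

To apply Property 2.2, we must replace $A^*(r,r')$ by a set that depends on $r$ alone.

For $h:V\to\mathbb F_3$, define a family $\pi(h)$ of permutations of the alphabet, one for each entry.

- At $q$, add $h(q)$ to the first symbol.
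- At $(\alpha,q)$, first modify each quadruple $(\tau,\nu_0,\nu_1,\nu_2)$ by adding $h(q)$ to $\tau$ if the quadruple is on, and to $\nu_\tau$ otherwise. Then renumber the quadruples by subtracting $h(\alpha)$ from their numbers.

Each of these permutations depends on at most $t+1$ values of $h$.

**Proposition 9.** *There is a map $r\mapsto A(r)\subseteq E$ with the following property. For each $i\in E$, the indicator $\mathbf 1[i\in A(r)]$ is local. Moreover, there are $O(1)$ entries and $O(1)$ edges, depending only on $i$, such that*
$$\mathbf 1[i\in A(r)]=\mathbf 1[i\in A^*(r,r')]$$
*whenever some $h$ satisfies $r'=\pi(h)r$ on these entries and $\partial h=-\sigma$ on these edges.*

**Proof.** We express membership in $A^*$ in terms of $r$, and take the resulting expressions as the definition of $A(r)$. For a given criterion, the computation uses the two relations at only $O(1)$ entries and edges.

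The relation $r'=\pi(h)r$ gives
$$s'=s+h,\qquad \tau_b'=\tau_b+\chi_bh,\qquad \nu_b'(q,\kappa)=\nu_b(q,\kappa)+(1-\chi_b)\,h(q)\,\mathbf 1[\kappa=\tau_b(q)].$$
Together with $\partial h=-\sigma$, this yields $w=\partial s$, $y_b=\partial\tau_b-\chi_b\sigma$ and
$$y_b^\kappa(ou)=\nu_b\big(u,\kappa+y_b(ou)\big)-\nu_b(o,\kappa)-(1-\chi_b)\,\sigma(ou)\,\mathbf 1[\kappa=\tau_b(o)].$$

In the three witnesses (13), the coefficients of $h$ are
$$\chi_b+(1-\chi_b)-1,\qquad \sum_\iota\chi_{(\alpha_a,\iota)}-d_a,\qquad \sum_ac_as(\alpha_a)-w_S.$$
All three vanish in $\mathbb F_3$, the last by (6). So the primes can be dropped in (13). Each flag and auxiliary bit is a function of $O(1)$ of the values already computed.

Finally, an element of $b$ with data $(u,\tau,\nu,\theta)$ belongs to $A^*$ exactly when the following hold:

- $\theta=w$ on its domain, and $\partial\tau=y_b$ on $G_u$;
- either $\chi_b=1$ or $\tau(u)\ne\tau_b(u)$;
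- $\nu(q)=\nu_b(q,\tau(q))$ on $G_u$.

None of these expressions involves $h$ or $r'$. □

### 5.3. Proof of Theorem 1

Let $\varepsilon>0$ be a constant, to be chosen below. The capacity does not depend on it. Proposition 4 gives a local distribution of $h$, and hence a $K$-local distribution of $\pi(h)$ with $K=\lfloor m^{\delta_2}/(t+1)\rfloor$. Let $\widetilde{\mathbb E}$ be the functional of Proposition 3, for the alphabet size $3^{12}$.

On a local function, $\widetilde{\mathbb E}$ is a true expectation. We may include among the entries all the vertices involved, so that the relevant values of $h$ are determined by $\pi$. The relations $r'=\pi(h)r$ and $\partial h=-\sigma$ then hold on any $O(1)$ given entries and edges, except with probability $O(\varepsilon)$.

In particular, for a fixed test, (6) holds except with probability $O(\varepsilon)$. Applying Proposition 8 test by test gives
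$$\widetilde{\mathbb E}\,\mathrm{sl}_f(A^*,\prec_{r'})\le\frac{19}{21}-1+72\cdot16\eta+O(\varepsilon)\le-\frac1{12}+O(\varepsilon).$$

By (1), the slack of a single monomial is local, both at $A^*$ and at $A(r)$. By Proposition 9, the two slacks agree except with probability $O(\varepsilon)$. Summing over the monomials and using (11), we get
$$\widetilde{\mathbb E}\,\mathrm{sl}_f(A(r),\prec_{r'})\le-\frac1{12}+O(\varepsilon).$$
Fix $\varepsilon$ so that the right side is at most $-1/15$. Then fix a constant $\varepsilon_0>0$ with $2\varepsilon_0\tilde v(E)\le1/30$ for all $m$.

Suppose that $C_v$ has a formulation of size $N$ and error $\varepsilon_0$. By Property 2.2, the function
$$\Phi(r,r')=\mathrm{sl}_f(A(r),\prec_{r'})+2\varepsilon_0\tilde v(E)$$
is a sum of $N+2n+2$ products $a(r)b(r')$ of nonnegative functions. By (1) and (11), $\Phi=O(1)$, so each product has $\max a\cdot\max b=O(1)$. Proposition 3(ii) now gives, for a constant $C'$,
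$$-\frac1{30}\ge\widetilde{\mathbb E}\,\Phi\ge-C'(N+2n+2)\,2^{-\delta_1K}.$$
Since $n=O(m^{t+1})$, we have $K=n^{\Omega(1)}$. Thus $N\ge2^{n^{\delta_0}}$ for a constant $\delta_0>0$ and all large $m$ in our family. □

**Corollary 1.** *For infinitely many $n$, there is a 4-additive supermodular capacity on $n$ players whose core is not the projection of any polyhedron with fewer than $2^{n^{\delta_0}}$ inequalities.*

**Proof.** The dual capacity $\bar v(A)=1-v(E\setminus A)$ is 4-additive and supermodular, and its core is $B(v)$. By Property 2.1 and LP duality, an extended formulation of $B(v)$ with $N$ inequalities gives an exact formulation of $C_v$ of size $N$. □

**Remark 1.** Since $C_{\bar v}(x)=1-C_v(\mathbf 1-x)$, the same lower bound holds for maximizing Choquet integrals with respect to 4-additive 2-monotone capacities. The 3-additive 2-monotone case is compact by [9].

## 6. Conclusions

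Together with [9], Theorem 1 settles the role of the degree. For fixed $k$, the Choquet integrals of $k$-additive submodular capacities all admit LP formulations of polynomial size if and only if $k\le3$. In higher degree, some restriction such as membership in $\mathcal C_K$ is unavoidable for compactness, although minimization over a polyhedron remains solvable in polynomial time.

The constants $\delta_0$ and $\varepsilon_0$ given by the proof are extremely small, so the result does not predict computation times on instances of practical size. It concerns linear formulations only. We make no claim about semidefinite formulations, or about the cases $l\ge3$ of the question in [6].
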